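\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathit{poly}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{A Short Proof of the Restriction Identity for Functions on the Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rao proved an identity relating the Fourier weights of a function on the slice to those of its restrictions.
We give a short, self-contained proof.
Each Fourier basis vector is a product of linear forms, and collecting terms shows that its restrictions are multiples of basis vectors.
This observation yields both the orthogonality of the basis and the identity, without computing the multiples or any normalizing constant.
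\end{abstract}

\section{Introduction}

Many arguments about a function $f: \{0,1\}^n \rightarrow \R$ proceed by fixing some of its inputs.
For $z \in \{0,1\}^t$, the restriction $f_z$ is given by $f_z(y) = f(y \circ z)$, where $\circ$ is concatenation.
If the Fourier characters are scaled to be unit vectors, then every $S \subseteq [n-t]$ satisfies
\begin{equation}\label{eq:main}
\sum_{z \in \{0,1\}^t} \widehat{f_z}(S)^2 = \sum_{T \subseteq [n] \setminus [n-t]} \widehat{f}(S \cup T)^2
\end{equation}
(see~\cite[Corollary 3.22]{O14}).
The reason is that a character is a product over coordinates, so it restricts to a multiple of a character.

The slice $\binom{[n]}{k}$ is the set of strings in $\{0,1\}^n$ of Hamming weight $k$.
It has a Fourier basis of its own, made of eigenvectors of the Johnson graph.
Explicit descriptions were given by Vershik and Tsilevich~\cite{VT05}, Srinivasan~\cite{S11}, Feinsilver~\cite{Fe11} and Filmus~\cite{F16}.
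Call $S = \{s_1 < s_2 < \cdots < s_{|S|}\}$ a \emph{ballot set} if $s_j \geq 2j$ for every $j$, and write $\mathcal{H}_{n,r}$ for the family of ballot sets $S \subseteq [n]$ with $|S| \leq r$.
The basis is indexed by $\mathcal{H}_{n,\min\{k,n-k\}}$.
We write $\widehat{f}(S)$ for the coefficient of $f$ on the unit vector indexed by $S$, and take it to be $0$ when there is no such vector.
A restriction $f_z$ is now a function on the possibly empty slice $\binom{[n-t]}{k-|z|}$, where $|z|$ is the weight of $z$.

Our purpose is to give a simpler proof of the main theorem of~\cite{R21}.

\begin{theorem}[Rao]\label{thm:main}
Let $0 \leq k, t \leq n$.
Then Eq.~\eqref{eq:main} holds for every $f: \binom{[n]}{k} \rightarrow \R$ and every $S \subseteq [n-t]$.
\end{theorem}

Rao first proves that the basis is orthogonal and finds the norm of each vector.
He then computes the $2 \times 2$ matrix taking $\widehat{f_0}(S), \widehat{f_1}(S)$ to $\widehat{f}(S), \widehat{f}(S \cup \{n\})$, with the boundary cases handled separately.
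This matrix turns out to be a rotation, and induction on $t$ finishes the proof.

The identity is also implicit in two earlier papers.
Havl\'{\i}\v{c}ek, Strelchuk and Temme~\cite[Section III]{HST18} give it as an equality of projections, for a basis built from a cascade of Clebsch--Gordan transforms.
Iglesias and Natale~\cite[Lemma 2]{IN19} obtain the underlying block structure for the Gelfand--Tsetlin basis, from the branching rule of the symmetric group.
These routes to Theorem~\ref{thm:main} rest on representation theory, and on identifying those bases with the explicit one (as in~\cite[Theorem 1.3]{S11}).

We show that the reason given above for the hypercube works on the slice too.
In commuting variables that square to zero, each basis vector is a product of linear forms.
This formula is due to Feinsilver~\cite[Section 4.2]{Fe11}, and it is just the recursive definition written out.
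Our contribution is the use made of it.
Collecting terms shows that a basis vector restricts to a multiple of a basis vector, for all $t$ at once (Claim~\ref{claim:restrict}).
This claim first gives the orthogonality of the basis.
It then shows that the two sides of Eq.~\eqref{eq:main} are the squared length of the same projection of $f$, which is also the viewpoint of~\cite{HST18, IN19}.
We need no representation theory, no closed form for the norms and no rotation matrix.
The proof occupies Sections~\ref{sec:prelim}--\ref{sec:restrict}, and the only outside result it uses is Bertrand's ballot theorem.

Rao applied the identity to obtain the following analogue of the Goldreich--Levin theorem~\cite{GL89, KM93}.
In Section~\ref{sec:gl} we check that this application does not need the omitted calculations either.

\begin{theorem}[Rao]\label{thm:gl}
Let $N = \binom{n}{k}$ and $0 < \tau \leq 1$.
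A randomized algorithm that queries $f: \binom{[n]}{k} \rightarrow \{-1,1\}$ can, in time $\poly(n,1/\tau)$ and with high probability, produce a list that contains every $U$ with $|\widehat{f}(U)| \geq \tau\sqrt{N}$ and no $U$ with $|\widehat{f}(U)| < \tau\sqrt{N}/2$.
\end{theorem}

\subsection{Future Work}

Our argument depends on having a basis whose vectors factor.
A natural question is whether a similar factorization gives an equally elementary treatment of restrictions on the multislice, where the alphabet has more than two letters.

\section{Preliminaries}\label{sec:prelim}

Let $A_n = \R[x_1,\ldots,x_n]/(x_1^2,\ldots,x_n^2)$, so that $\R = A_0 \subseteq A_1 \subseteq \cdots$.
We identify $f: \{0,1\}^n \rightarrow \R$ with its generating function $\sum_y f(y)x^y \in A_n$, where $x^y = x_1^{y_1} \cdots x_n^{y_n}$.
Functions on $\binom{[n]}{k}$ are then the homogeneous elements of degree $k$, and the only function on an empty slice is $0$.
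We use the inner product $\langle f,g \rangle = \sum_y f(y)g(y)$ and its norm $\|\cdot\|$.

For $m \leq n$ and $z \in \{0,1\}^{n-m}$, the restriction $f_z \in A_m$ is the coefficient of $x_{m+1}^{z_1} \cdots x_n^{z_{n-m}}$ in $f$.
Grouping strings by their last $n-m$ bits gives
\begin{equation}\label{eq:split}
\langle f,g \rangle = \sum_{z \in \{0,1\}^{n-m}} \langle f_z,g_z \rangle.
\end{equation}

Let $\sigma_m = x_1 + \cdots + x_m$, with the convention that $\sigma_m^0 = 1$ even when $m = 0$.
Multiplication by $\sigma_m$ is the \emph{up operator} on $A_m$, which sends a subset of $[m]$ to the sum of its supersets with one more element.
Let $\partial_p$ be the linear map that deletes $x_p$ from monomials containing it and sends all other monomials to $0$.
It is the adjoint of multiplication by $x_p$.
Hence the \emph{down operator} $D = \sum_p \partial_p$ satisfies
\begin{equation}\label{eq:adjoint}
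\langle \sigma_m g,h \rangle = \langle g,Dh \rangle \qquad \text{for } g,h \in A_m.
\end{equation}
The two operators obey a standard commutation relation (see, for example,~\cite{S11}).

\begin{claim}\label{claim:commute}
If $g \in A_m$ is homogeneous of degree $i$, then $D(\sigma_m g) = \sigma_m Dg + (m-2i)g$.
\end{claim}
\begin{proof}
For $p \neq q$, the map $\partial_p$ commutes with multiplication by $x_q$.
For $p = q$, we have $\partial_p(x_p x^y) - x_p\partial_p x^y = (1-2y_p)x^y$.
Now sum over $p,q \in [m]$.
\end{proof}

Bertrand's ballot theorem says that for $0 \leq i \leq n/2$, exactly $\binom{n}{i} - \binom{n}{i-1}$ of the $i$-element subsets of $[n]$ are ballot sets.
Summing over $i$ gives $|\mathcal{H}_{n,\min\{k,n-k\}}| = \binom{n}{k}$.

\section{An orthonormal basis for the slice}\label{sec:basis}

We begin with the definition used in~\cite{R21}, which follows~\cite{S11}.
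Set $\chi_\emptyset = 1$.
For a ballot set $S$ with largest element $s$, the function $\chi_S$ on $\binom{[s]}{|S|}$ is specified by its two restrictions.
Where the last bit is $1$, it equals $\chi_{S \setminus \{s\}} \in A_{s-1}$.
Where the last bit is $0$, it equals $-1/(s-2|S|+1)$ times the image of $\chi_{S \setminus \{s\}}$ under the up operator on $A_{s-1}$.
In our notation,
\begin{equation}\label{eq:chi}
\chi_S = \left(x_s - \frac{\sigma_{s-1}}{s-2|S|+1}\right)\chi_{S \setminus \{s\}}
= \prod_{j=1}^{|S|}\left(x_{s_j} - \frac{\sigma_{s_j-1}}{s_j-2j+1}\right).
\end{equation}
The denominators are positive because $S$ is a ballot set.
To get a function on $\binom{[n]}{k}$, one regards $\chi_S$ as an element of $A_n$ and applies the up operator $k-|S|$ times.

\begin{definition}\label{def:fourier}
For an integer $k$ and a set $S \subseteq [n]$, let
\[
v_{n,k,S} = \begin{cases}
\sigma_n^{k-|S|}\chi_S & \text{if $S$ is a ballot set and $|S| \leq k$,} \\
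0 & \text{otherwise.}
\end{cases}
\]
Let $e_{n,k,S} = v_{n,k,S}/\|v_{n,k,S}\|$, or $0$ if $v_{n,k,S} = 0$.
For $f: \binom{[n]}{k} \rightarrow \R$, let $\widehat{f}(S) = \langle f,e_{n,k,S} \rangle$.
\end{definition}

Theorem~\ref{thm:basis} will confirm that $e_{n,k,S} = 0$ exactly when $S \notin \mathcal{H}_{n,\min\{k,n-k\}}$, in agreement with the convention of the introduction.

\subsection{Restrictions of basis vectors}

The next claim is the key step.

\begin{claim}\label{claim:restrict}
Let $U \subseteq [n]$, $0 \leq m \leq n$ and $z \in \{0,1\}^{n-m}$.
Then $(v_{n,k,U})_z$ is a scalar multiple of $v_{m,k-|z|,U \cap [m]}$.
\end{claim}
\begin{proof}
We may assume that $U$ is a ballot set with $|U| \leq k$.
Then $S = U \cap [m]$ is a ballot set, and $v_{n,k,U}$ is a product of $k$ linear forms.
By Eq.~\eqref{eq:chi}, the factors that come from elements of $S$ multiply to $\chi_S$.
Each of the other $k-|S|$ factors is a linear combination of $\sigma_m, x_{m+1}, \ldots, x_n$.
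Expand their product in these terms.
By homogeneity, the coefficient of $x_{m+1}^{z_1} \cdots x_n^{z_{n-m}}$ is a scalar multiple of $\sigma_m^{k-|S|-|z|}$ if $|z| \leq k-|S|$, and is $0$ otherwise.
Multiplying by $\chi_S \in A_m$ proves the claim.
\end{proof}

For example, $v_{5,2,\{3,5\}} = \chi_{\{3\}} \cdot (x_5 - \frac12 x_4 - \frac12 \sigma_3)$.
Its restrictions at $z = 00, 10, 01, 11$ are $-\frac12\sigma_3\chi_{\{3\}}$, $-\frac12\chi_{\{3\}}$, $\chi_{\{3\}}$ and $0$.

\subsection{A proof of orthogonality}

The two statements in this subsection are known~\cite{S11, Fe11, F16}, and a reader who accepts that the Fourier basis is an orthonormal basis can go directly to Section~\ref{sec:restrict}.
We prove them so that the argument is complete.
The first is the usual calculation with up and down operators.

\begin{claim}\label{claim:down}
Let $S \subseteq [n]$ be a ballot set.
Then $\chi_S \neq 0$ and $D\chi_S = 0$, and for $a \geq 1$,
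\[
D(\sigma_n^a\chi_S) = a(n-2|S|-a+1)\,\sigma_n^{a-1}\chi_S.
\]
\end{claim}
\begin{proof}
The first two assertions are clear for $S = \emptyset$.
Otherwise let $s = \max S$ and $h = \chi_{S \setminus \{s\}} \in A_{s-1}$, and assume by induction that $h \neq 0$ and $Dh = 0$.
The coefficient of $x_s$ in $\chi_S$ is $h$, so $\chi_S \neq 0$.
Also $D(x_s h) = h + x_s Dh = h$, while $D(\sigma_{s-1}h) = (s-2|S|+1)h$ by Claim~\ref{claim:commute}.
So $D\chi_S = 0$ by Eq.~\eqref{eq:chi}.

For the last assertion, use Claim~\ref{claim:commute} to move $D$ past each of the $a$ copies of $\sigma_n$.
This leaves $\sigma_n^{a-1}\chi_S$ with coefficient $\sum_{j=0}^{a-1}(n-2|S|-2j) = a(n-2|S|-a+1)$.
\end{proof}

\begin{theorem}\label{thm:basis}
The vector $v_{n,k,S}$ is nonzero exactly when $S \in \mathcal{H}_{n,\min\{k,n-k\}}$.
These nonzero vectors form an orthogonal basis for the functions on $\binom{[n]}{k}$.
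\end{theorem}
\begin{proof}
Let $S \subseteq [n]$ be a ballot set, so that $n-2|S| \geq 0$.
By Eq.~\eqref{eq:adjoint} and Claim~\ref{claim:down},
\[
\|\sigma_n^a\chi_S\|^2 = a(n-2|S|-a+1)\,\|\sigma_n^{a-1}\chi_S\|^2 \qquad \text{for } a \geq 1.
\]
Hence $\sigma_n^a\chi_S \neq 0$ exactly for $0 \leq a \leq n-2|S|$.
Taking $a = k-|S|$ gives the first statement.

There are therefore $\binom{n}{k}$ nonzero vectors, and it remains to show that $\langle v_{n,k,U},v_{n,k,U'} \rangle = 0$ for $U \neq U'$.
Let $m$ be the least element lying in exactly one of $U$ and $U'$.
Then $S = U \cap [m]$ and $S' = U' \cap [m]$ have different sizes, say $|S| < |S'|$.
By Eq.~\eqref{eq:split} and Claim~\ref{claim:restrict}, it suffices to show that $\langle v_{m,\ell,S},v_{m,\ell,S'} \rangle = 0$ for every $\ell$.
If both vectors are nonzero, put $a = \ell-|S|$ and $b = \ell-|S'|$, so that $a > b \geq 0$.
Then
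\[
\langle \sigma_m^a\chi_S,\sigma_m^b\chi_{S'} \rangle = \langle \chi_S,D^a(\sigma_m^b\chi_{S'}) \rangle = 0,
\]
since by Claim~\ref{claim:down} the first $b$ applications of $D$ give a multiple of $\chi_{S'}$ and the next gives $0$.
\end{proof}

\section{Fourier coefficients of restrictions}\label{sec:restrict}

The main theorem now follows by computing the length of one vector in two ways.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m = n-t$.
By Theorem~\ref{thm:basis}, $f = \sum_{U \subseteq [n]} \widehat{f}(U)e_{n,k,U}$.
Let
\[
g = \sum_{U \,:\, U \cap [m] = S} \widehat{f}(U)\,e_{n,k,U}.
\]
Fix $z \in \{0,1\}^t$ and write $e = e_{m,k-|z|,S}$, which is a unit vector or $0$.
By Claim~\ref{claim:restrict}, $g_z$ is a multiple of $e$.
By the same claim, $(f-g)_z$ is a linear combination of vectors $e_{m,k-|z|,S'}$ with $S' \neq S$, so it is orthogonal to $e$.
Therefore
\[
\widehat{f_z}(S)^2 = \langle f_z,e \rangle^2 = \langle g_z,e \rangle^2 = \|g_z\|^2.
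\]
Summing over $z$, and using Eq.~\eqref{eq:split} and then orthonormality,
\[
\sum_{z \in \{0,1\}^t} \widehat{f_z}(S)^2 = \|g\|^2 = \sum_{T \subseteq [n] \setminus [m]} \widehat{f}(S \cup T)^2. \qedhere
\]
\end{proof}

\section{The Goldreich--Levin application}\label{sec:gl}

As in~\cite{R21}, we deduce Theorem~\ref{thm:gl} by the search procedure of Kushilevitz and Mansour~\cite{KM93}.
Fix $f: \binom{[n]}{k} \rightarrow \{-1,1\}$, and for $S \subseteq [m]$ let
\[
W_m(S) = \frac{1}{N}\sum_{T \subseteq [n] \setminus [m]} \widehat{f}(S \cup T)^2.
\]
Our estimator for this weight is a variant of Rao's that draws only uniform samples.

\begin{claim}\label{claim:estimate}
With probability at least $1-\delta$, one can estimate $W_m(S)$ to within $\eps$ in time $\poly(n,1/\eps,\log(1/\delta))$.
\end{claim}
\begin{proof}
Draw $y \circ z$ uniformly from $\binom{[n]}{k}$, where $y$ has length $m$.
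Then draw $y'$ uniformly from $\binom{[m]}{k-|z|}$.
Let $N_z = \binom{m}{k-|z|}$ and $e = e_{m,k-|z|,S}$, and set
\[
X = N_z\,f_z(y)f_z(y')\,e(y)e(y').
\]
Given $z$, the strings $y$ and $y'$ are independent and uniform, so $\E[X \mid z] = \widehat{f_z}(S)^2/N_z$ and $\E[X^2 \mid z] = \|e\|^4 \leq 1$.
Since $z$ has probability $N_z/N$, Theorem~\ref{thm:main} gives $\E[X] = W_m(S)$.
By Chebyshev's inequality and a Chernoff bound, it suffices to take the median of $O(\log(1/\delta))$ averages of $O(1/\eps^2)$ samples each.

To evaluate $X$, we need two entries and the squared norm of a nonzero vector $v_{m,\ell,S}$.
For $m = 0$ this vector is $1$.
For $m \geq 1$, put $a = \ell-|S|$ and $d = m-2|S|+1$.
Expanding $(\sigma_{m-1}+x_m)^a$ shows that $(v_{m,\ell,S})_b = c_b\,v_{m-1,\ell-b,S \setminus \{m\}}$ for $b \in \{0,1\}$, where
\[
(c_0,c_1) = \begin{cases}
(1,\ a) & \text{if } m \notin S, \\
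(-1/d,\ 1-a/d) & \text{if } m \in S.
\end{cases}
\]
Up to scaling, this is the recursion of~\cite{S11}.
It computes any entry in at most $m$ steps.
Together with Eq.~\eqref{eq:split}, it also computes the squared norm, by dynamic programming over the vectors $v_{j,i,S \cap [j]}$ with $0 \leq i \leq j \leq m$.
Clearing the denominators in Eq.~\eqref{eq:chi} shows that all the numbers involved are rationals with $\poly(n)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gl}]
Start with $L_0 = \{\emptyset\}$.
For $m = 1,\ldots,n$ and each $S \in L_{m-1}$, estimate $W_m(S)$ and $W_m(S \cup \{m\})$ to within $\tau^2/4$.
Let $L_m$ consist of the sets whose estimate is at least $\tau^2/2$, and abort if $|L_m| > 4/\tau^2$.
Output $L_n$.
At most $8n/\tau^2$ estimates are made, so by Claim~\ref{claim:estimate} we can make all of them accurate with high probability in time $\poly(n,1/\tau)$.

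Suppose they are accurate.
Then each $S \in L_m$ has $W_m(S) \geq \tau^2/4$.
Since $\sum_{S \subseteq [m]} W_m(S) = \|f\|^2/N = 1$, the algorithm does not abort.
Since $W_n(U) = \widehat{f}(U)^2/N$, each $U \in L_n$ has $|\widehat{f}(U)| \geq \tau\sqrt{N}/2$.
Finally, if $|\widehat{f}(U)| \geq \tau\sqrt{N}$, then $W_m(U \cap [m]) \geq \tau^2$ for every $m$, so $U \cap [m]$ is kept at every stage and $U \in L_n$.
\end{proof}

\begin{thebibliography}{HST18}

\bibitem[Fei11]{Fe11}
P.~Feinsilver.
\newblock Representations of sl(2) in the Boolean lattice, and the Hamming and Johnson schemes.
\newblock arXiv:1102.0368, 2011.

\bibitem[Fil16]{F16}
Y.~Filmus.
\newblock An orthogonal basis for functions over a slice of the Boolean hypercube.
\newblock \emph{Electron. J. Combin.}, 23(1):Paper 1.23, 2016.

\bibitem[GL89]{GL89}
O.~Goldreich and L.~A. Levin.
\newblock A hard-core predicate for all one-way functions.
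\newblock In \emph{Proceedings of the 21st Annual ACM Symposium on Theory of Computing}, pages 25--32, 1989.

\bibitem[HST18]{HST18}
V.~Havl\'{\i}\v{c}ek, S.~Strelchuk, and K.~Temme.
\newblock A classical algorithm for quantum SU(2) Schur sampling.
\newblock arXiv:1809.05171, 2018.

\bibitem[IN19]{IN19}
R.~Iglesias and M.~Natale.
\newblock A fast Fourier transform for the Johnson graph.
\newblock arXiv:1912.09243, 2019.

\bibitem[KM93]{KM93}
E.~Kushilevitz and Y.~Mansour.
\newblock Learning decision trees using the Fourier spectrum.
\newblock \emph{SIAM J. Comput.}, 22(6):1331--1348, 1993.

\bibitem[O'D14]{O14}
R.~O'Donnell.
\newblock \emph{Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem[Rao21]{R21}
S.~Rao.
\newblock The Fourier transform of restrictions of functions on the slice.
\newblock arXiv:2111.03213, 2021.

\bibitem[Sri11]{S11}
M.~K. Srinivasan.
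\newblock Symmetric chains, Gelfand--Tsetlin chains, and the Terwilliger algebra of the binary Hamming scheme.
\newblock \emph{J. Algebraic Combin.}, 34(2):301--322, 2011.
\newblock Numbering as in arXiv:1001.0280.

\bibitem[VT05]{VT05}
A.~M. Vershik and N.~V. Tsilevich.
\newblock Markov measures on Young tableaux and induced representations of the infinite symmetric group.
\newblock arXiv:math/0512389, 2005.

\end{thebibliography}

\end{document}
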